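# Count-Min: A Short Proof of Optimal Estimation using Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Count-Min sketch stores an item's count in a few noisy counters, and its remaining counters show what the noise looks like. Ting showed that the Bayes estimator built from a log-concave fit to this noise converges to the one that knows the noise distribution, even at fixed sketch depth. His proof rests on the consistency theory of log-concave maximum likelihood. How much of that theory does the result need?

We prove the theorem without any of it. The fitted distribution is at least as likely as the true one, so its error is bounded by a single relative entropy that does not involve the fit. Dominated convergence sends that quantity to zero. The same argument applies to any model that contains the true error distribution, provided that distribution has finite entropy.

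## 1 Introduction

The Count-Min sketch [4] is a standard way to answer count queries in limited memory. Its usual estimate is the smallest of an item's counters, which ignores most of the sketch. Ting [10] proposed learning the error distribution from the counters and inserting it into Bayes' rule. His optimality theorem says that, as the width grows, this gives the same answer as knowing the error distribution in advance.

The substance of the theorem is that the fitted distribution converges. In [10] this is imported from Balabdaoui et al. [1, Theorem 3.4], a general consistency theorem for the discrete log-concave maximum likelihood estimator (MLE). That theorem concerns independent draws from one fixed distribution. In a sketch, the replicates are dependent and the counter distribution changes with the width.

This paper replaces the imported theorem with two short lemmas, which also handle the dependence and the changing distribution. We add no moment, support or rate condition. Two of Ting's hypotheses admit more than one reading. We use the readings that his proof requires, and show by example that the statement is false under the alternatives.

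Section 2 sets up the model, and Sections 3 and 4 compare the existing argument with ours. Section 5 contains the lemmas and the theorem, whose proof is completed in the appendix. Section 6 gives the examples.

## 2 Count-Min

Items $1,2,\ldots$ have counts $N_1,N_2,\ldots$ in $\mathbb N=\{0,1,\ldots\}$. The counts are infinitely exchangeable. By de Finetti's theorem they are i.i.d. conditionally on a possibly random mass function $g$, and this is what we mean by their marginal. For i.i.d. counts it is the ordinary marginal. Until Theorem 3 we condition on $g$ and treat it as fixed.

The sketch receives the first $D\sim\mathrm{Poisson}(d)$ items. The hash values $h^{(a)}(j)$ are i.i.d. uniform on $\{1,\ldots,k\}$, and the hashes, the counts and $D$ are independent. The counters, called the Count+ summary in [10], are

$$V_i^{(a)}=\sum_{j\le D}N_j\,\mathbf 1\{h^{(a)}(j)=i\},\qquad 1\le a\le r,\quad 1\le i\le k.$$

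Fix a queried item $x$, and let $V_{\mathcal I}\in\mathbb N^r$ list the counters it hashes to. The error $\epsilon^{(a)}$ is the contribution of all other items to the $a$th of these. In all limits $r$ is fixed, $k\to\infty$ and $\mu=d/k\to\lambda\in(0,\infty)$.

| Symbol | Definition |
|---|---|
| $r,\ k$ | Depth and width of the sketch |
| $\mu,\ \lambda$ | The load $d/k$ and its limit |
| $f_t$ | Compound-Poisson$(t,g)$ mass function |
| $f$ | The limiting error distribution $f_\lambda$ |
| $p,\ \hat f$ | Empirical and fitted mass functions |
| $H(q)$ | Entropy, $\sum_y q(y)\log(1/q(y))$ |
| $\mathrm{KL}(q,q')$ | Relative entropy, $\sum_y q(y)\log(q(y)/q'(y))$ |

*Table 1: Notation.*

### 2.1 Empirical distributions

The error distribution may be fitted to all $rk$ counters, or to the $r(k-1)$ counters that $x$ misses. We allow both, and write $p(y)$ for the fraction of the counters used that equal $y$. Discarding the counters of $x$ changes $p(y)$ by at most $1/k$, and at most doubles it when $k\ge2$.

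## 3 Existing work

The compound Poisson model, the estimator and the theorem are Ting's [10]. Other Bayesian treatments of the sketch [2, 3] place a nonparametric prior on the stream and study different estimators. We know of no other proof of his theorem. Two lines of work bear on its main step.

### 3.1 Shape constraints

Balabdaoui et al. [1] describe their consistency proof as similar to that of Cule and Samworth [6]. The argument in [6] bounds the fitted densities above and below, constructs a log-concave projection by compactness, and proves a uniform law of large numbers for a regularized log-likelihood. It then converts convergence of likelihoods into convergence of densities. This approach yields almost sure convergence even under misspecification, which is more than Ting's theorem needs.

### 3.2 Finite entropy

Rao [9] proved consistency of maximum likelihood for i.i.d. samples on a countable set under an entropy condition. The classical idea is to squeeze the fitted likelihood between the likelihoods of the true and empirical distributions. Lemma 2 is this idea, and we claim no novelty for it. Greenshtein and Ritov [7, Section 4.3] use the same squeeze for mixture models, and caution that their result is not uniform over triangular arrays. Our contribution is to apply it to the sketch, with Lemma 1 supplying the control that this particular array needs.

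## 4 Our methods

We never examine the shape of the fit, and we use no uniform law of large numbers. Beyond basic convergence theorems, the lemmas use four textbook facts [5, 8].

1. **Poisson splitting.** If a Poisson$(d)$ number of items are placed independently and uniformly in $k$ bins, the bin sizes are independent Poisson$(d/k)$ variables.
2. **Subadditivity.** The entropy of a sum of two discrete variables is at most the sum of their entropies.
3. **Data processing.** Applying the same Markov kernel to two distributions cannot increase their relative entropy.
4. **Pinsker's inequality.** $\|q-q'\|_1^2\le2\,\mathrm{KL}(q,q')$.

## 5 Likelihood based estimation

### 5.1 Counter distribution

By Poisson splitting, the $k$ counters within one replicate are i.i.d. with mass function $f_\mu$, where

$$f_t(y)=\sum_{w\ge0}e^{-t}\frac{t^w}{w!}\,g^{*w}(y).\tag{1}$$

This formula shows that $f_t(y)$ is continuous in $t$ and that all $f_t$ with $t>0$ have the same support $S$. Comparing term by term also gives $f_\mu\le e^{2\lambda}f_{2\lambda}$ whenever $\mu\le2\lambda$. So a counter with twice the limiting load controls all large widths at once.

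**Lemma 1.** *If $H(f)<\infty$, then $\mathbb E\,\mathrm{KL}(p,f)\to0$.*

*Proof.* In each replicate, the fraction of counters equal to $y$ has mean $f_\mu(y)\to f(y)$ and variance at most $1/k$. Average over the $r$ replicates, which need not be independent, and apply Section 2.1. This gives

$$p(y)\xrightarrow{P}f(y),\qquad \mathbb E\,p(y)\le2e^{2\lambda}f_{2\lambda}(y),\tag{2}$$

where the bound holds for every $y$ once $k\ge2$ and $\mu\le2\lambda$.

For $y\in S$, put $\ell(y)=\log(1/f(y))$ and $T(y)=p(y)\log^+(p(y)/f(y))$. Then

$$0\le T(y)\le p(y)\ell(y)\le\ell(y).$$

By (2) and bounded convergence, $\mathbb E\,T(y)\to0$ for each $y$. Also $\mathbb E\,T(y)\le2e^{2\lambda}f_{2\lambda}(y)\ell(y)$, and this bound is summable:

$$\begin{aligned}\sum_{y\in S}f_{2\lambda}(y)\ell(y)&=H(f_{2\lambda})+\mathrm{KL}(f_{2\lambda},f_\lambda)\\&\le2H(f)+\mathrm{KL}\big(\mathrm{Poisson}(2\lambda),\mathrm{Poisson}(\lambda)\big)\\&=2H(f)+\lambda(2\log2-1).\end{aligned}$$

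The inequality uses subadditivity for $f_{2\lambda}=f*f$, and data processing for the kernel $w\mapsto g^{*w}$ in (1). Since $p$ is almost surely supported on $S$, dominated convergence gives

$$0\le\mathbb E\,\mathrm{KL}(p,f)\le\sum_{y\in S}\mathbb E\,T(y)\to0.\qquad\square$$

### 5.2 Maximum likelihood estimation

Let $\hat f$ be the MLE over log-concave mass functions on $\mathbb N$, with or without a separately fitted atom at $0$. If $f$ is log-concave, it is one of the candidates. This remains true if the log-concave component is confined to the positive integers, because restriction to an interval preserves log-concavity. In every case,

$$\sum_y p(y)\log\hat f(y)\ \ge\ \sum_y p(y)\log f(y).\tag{3}$$

This is our only use of log-concavity.

**Lemma 2.** *Any mass function $\hat f$ satisfying (3) has $\|\hat f-f\|_1^2\le8\,\mathrm{KL}(p,f)$.*

*Proof.* Since $p$ has finite support, (3) says that $\mathrm{KL}(p,\hat f)\le\mathrm{KL}(p,f)$. By Pinsker's inequality, both $\hat f$ and $f$ lie within $\ell_1$ distance $\sqrt{2\,\mathrm{KL}(p,f)}$ of $p$. $\square$

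### 5.3 Bayesian estimation

Fix a prior $\pi$ on $\mathbb N$ and a loss $L(\theta,n)$, where $\theta$ ranges over a set $\Theta\subseteq\mathbb R$. For an error mass function $q$ and counter values $v\in\mathbb N^r$, the posterior and objective of [10] are

$$\pi_q(n\mid v)\propto\pi(n)\prod_{a=1}^r q(v_a-n),\qquad J_q(\theta;v)=\sum_{n=0}^{\min_a v_a}L(\theta,n)\,\pi_q(n\mid v).\tag{4}$$

Let $\theta_q(v)$ minimize $J_q(\cdot\,;v)$. As in [10], the estimators are taken to exist and be measurable. Ties may be broken in any way, and $\theta_q(v)$ may be arbitrary when the normalizing constant in (4) vanishes. The optimal and estimated counts are

$$n_x^{opt}=\theta_f(V_{\mathcal I}),\qquad n_x^{est}=\theta_{\hat f}(V_{\mathcal I}).$$

A minimizer $\theta_0$ of $J$ is *well separated* if $J(\theta_i)\to J(\theta_0)$ forces $\theta_i\to\theta_0$. Informally, the theorem says that a wide sketch learns enough about its own errors to reproduce the optimal estimate.

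**Theorem 3 (Ting).** *In the model of Section 2, let $r$ be fixed, $k\to\infty$ and $d/k\to\lambda>0$, and let $L$ be bounded. Suppose that, with probability one,*

1. *$f=f_\lambda$ is log-concave and has finite entropy;*
2. *when $x$ is in the sketch, $J_f(\cdot\,;V_{\mathcal I})$ is defined and has a well separated minimizer.*

*Then*

$$n_x^{est}-n_x^{opt}\xrightarrow{P}0.$$

*The conclusion also holds if $n_x^{opt}$ is computed from $f_\mu$, or from the exact mass function of $\epsilon^{(a)}$ given $g$, in place of $f$.*

*Proof.* See Appendix A. $\square$

The boundedness condition on $g$ in [10] is not needed. The proof also applies unchanged to the MLE over any other model containing $f$, as long as $H(f)<\infty$. The likelihood need not even be maximized, since (3) suffices.

## 6 Discussion

Two examples explain our reading of the hypotheses. Neither is used in the proof. Both take $r=1$, $\lambda=2$, a uniform prior on $\{0,1\}$, and $L(\theta,n)=\min\{1,(\theta-n)^2\}$.

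### 6.1 Exchangeable counts

For exchangeable counts, $g$ cannot be the unconditional marginal. Let every count equal the same fair coin $B\in\{0,1\}$, and let $\Theta=[0,1]$. Then

$$\theta_q(1)=\frac{q(0)}{q(0)+q(1)}.$$

The unconditional marginal would give $f=\mathrm{Poisson}(1)$. This satisfies both hypotheses and has $\theta_f(1)=1/2$. On $B=1$, however, the lemmas give $\hat f\to\mathrm{Poisson}(2)$, so $\theta_{\hat f}(1)\to1/3$ in probability. The event $\{B=1,\ V_{\mathcal I}=1\}$ has limiting probability $e^{-2}/2$, so the conclusion fails.

Using the unconditional error law $\frac12\delta_0+\frac12\mathrm{Poisson}(2)$ does not help. It gives $(1+e^{-2})/(1+3e^{-2})$, which also differs from $1/3$.

### 6.2 Well separated minima

Separation must hold for the limiting objective $J_f$. Assuming it for each $J_{f_\mu}$ is not enough.

Take i.i.d. fair coin counts, $\Theta=\{0,1\}$, and the two sequences $d=2k\pm1/k$. Then $f_\mu=\mathrm{Poisson}(m)$ with $m=1\pm1/(2k^2)$. The posterior odds of $1$ against $0$ are $v/m\ne1$, so every minimizer is well separated.

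At $v=1$, which has limiting probability $e^{-1}$, the two sequences call for opposite decisions. Yet the two values of $D$, and hence the two sketches, can be coupled to agree with probability at least $1-2/k$. No estimator computed from the sketch can match the optimal decision along both sequences.

## 7 Conclusion

The optimality of the Bayesian Count-Min estimator follows from a likelihood comparison and one entropy bound. Log-concavity is valuable for computing the fit. In the optimality proof, its only role is to make the true error distribution a candidate.

## References

[1] F. Balabdaoui, H. Jankowski, K. Rufibach, and M. Pavlides. Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. B*, 75(4):769–790, 2013. arXiv:1107.3904.

[2] M. Beraha, S. Favaro, and M. Sesia. A smoothed-Bayesian approach to frequency recovery from sketched data. arXiv:2309.15408.

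[3] D. Cai, M. Mitzenmacher, and R. P. Adams. A Bayesian nonparametric view on count-min sketch. In *NeurIPS*, 2018.

[4] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55(1):58–75, 2005.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[6] M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, 4:254–270, 2010.

[7] E. Greenshtein and Y. Ritov. Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516, 2026.

[8] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[9] C. R. Rao. Maximum likelihood estimation for the multinomial distribution with infinite number of cells. *Sankhyā*, 20:211–218, 1958.

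[10] D. Ting. Count-Min: Optimal estimation and tight error bounds using empirical error distributions. In *KDD*, 2018. arXiv:1811.04150.

[11] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Proofs

*Proof of Theorem 3.* By bounded convergence, it suffices to argue conditionally on $g$.

The error $\epsilon^{(a)}$ has the same law as the contribution of the items other than $x$ to $V_1^{(a)}$. That contribution is all of $V_1^{(a)}$ unless $h^{(a)}(x)=1$. So the mass function of $\epsilon^{(a)}$ is within $1/k$ of $f_\mu$ at every point, and converges to $f$. In particular $V_{\mathcal I}$ is bounded in probability, since its entries are at most $N_x+\epsilon^{(a)}$.

Lemmas 1 and 2 give $\|\hat f-f\|_1\xrightarrow{P}0$. All the assertions therefore follow if we show that

$$\theta_q(V_{\mathcal I})-\theta_f(V_{\mathcal I})\xrightarrow{P}0$$

for any random mass functions $q=q_k$ with $q(y)\xrightarrow{P}f(y)$ for each $y$.

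Let $G$ be the set of $v$ for which $J_f(\cdot\,;v)$ is defined and has a well separated minimizer. Fix $v\in G$ and $\delta>0$. The posterior (4) is a rational function of finitely many values of $q$, and its denominator is positive at $f$. Hence it is defined with probability tending to one, and

$$\Delta:=\sup_\theta|J_q(\theta;v)-J_f(\theta;v)|\le\sup|L|\sum_{n\le\min_a v_a}|\pi_q(n\mid v)-\pi_f(n\mid v)|\xrightarrow{P}0.$$

Suppressing $v$, the usual comparison of minimizers (as in [11, Theorem 5.7]) reads

$$J_f(\theta_q)\le J_q(\theta_q)+\Delta\le J_q(\theta_f)+\Delta\le J_f(\theta_f)+2\Delta.$$

By separation, there is an $\eta>0$ such that $J_f(\theta)\ge J_f(\theta_f)+\eta$ whenever $|\theta-\theta_f|>\delta$. So the event $A_v=\{|\theta_q(v)-\theta_f(v)|>\delta\}$ has probability tending to zero.

Finally, for every $M$,

$$P\big(|\theta_q(V_{\mathcal I})-\theta_f(V_{\mathcal I})|>\delta\big)\le P(D<x)+P(\|V_{\mathcal I}\|_\infty>M)+\sum_{v\in G,\ \|v\|_\infty\le M}P(A_v).$$

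This union bound needs no independence between $q$ and $V_{\mathcal I}$. As $k\to\infty$, the first term and the finite sum vanish. Letting $M\to\infty$ removes the remaining term. $\square$
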